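# RAPID: A Condition-Number-Free Approach for Policy Evaluation with Nonlinear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy evaluation (PE) with a nonlinear value model can be posed as a nonconvex-strongly-concave minimax problem over $M$ transitions. Let $\kappa$ be its condition number, $d$ the number of parameters, and $T=L\Delta/\epsilon$ the normalized inverse accuracy. The PILOT method of Liu et al. (2024) needs $\mathcal O(M+\sqrt M\kappa^3T)$ samples. The best general minimax methods need $\widetilde{\mathcal O}(M+\min\{\sqrt M\kappa,M^{3/4}\sqrt\kappa\}T)$. We remove the condition number with a rank-one anchored, preconditioned, path-integrated descent-ascent (RAPID) method. Our results are as follows: i) with constant step-sizes, RAPID bounds PILOT's convergence metric by $256L\Delta/K$ after $K$ iterations; ii) its sample complexity is $\mathcal O(\sqrt MT+M^{3/4}d^{1/4}T^{3/4}+M\sqrt T)$, which is $\mathcal O(\sqrt MT)$ once $T\ge Md$; iii) every randomized algorithm needs $\widetilde\Omega(\sqrt MT)$ samples on single-trajectory PE problems of polylogarithmic dimension. We assume smoothness only for bounded dual variables, since we show that global smoothness forces the value model to be affine.

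## 1 Introduction

Reinforcement learning methods repeatedly estimate the value function of a fixed policy, so the cost of this step affects the whole learning procedure. With a nonlinear model, temporal difference (TD) learning can diverge. A standard remedy is to minimize the mean-squared projected Bellman error (MSPBE) (Maei et al., 2009). On a recorded trajectory, this is a finite-sum nonconvex-strongly-concave (NCX-SCV) minimax problem (Wai et al., 2019).

Liu et al. (2024) proved that PILOT solves this problem at rate $\mathcal O(1/K)$, with a constant proportional to $\kappa^3$. Here $\kappa=L/\mu$, where $L$ is the smoothness constant and $\mu$ bounds the smallest eigenvalue of the feature covariance from below. This factor is large for any large model, because $\kappa\ge d$.

The dependence on $\kappa$ has since been settled for general mean-square smooth NCX-SCV finite sums, and it is polynomial (Zhou, 2026; Peng et al., 2026b). Those results treat the loss as a black box, which leaves the following question open:

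*Must the sample complexity of nonlinear PE pay for the condition number?*

We show that it need not. Our contributions are:

- **A condition-number-free bound.** RAPID uses the same problem, oracle and metric as PILOT. It replaces $\kappa^3$ by a universal constant (Theorem 1). For $T\ge Md$, its sample complexity improves on the state of the art by the factor $\min\{\kappa,M^{1/4}\sqrt\kappa\}$.
- **A matching lower bound.** Known hard minimax instances are not PE problems. We construct trajectories and value models that require $\widetilde\Omega(\sqrt MT)$ samples (Theorem 2).
- **Assumptions that admit nonlinear models.** Globally smooth PE losses come only from affine models (Proposition 1). Our analysis uses smoothness on a bounded dual ball.

**Table 1:** Sample complexity, with $T=L\Delta/\epsilon$ and $\Delta$ the initial gap. Dual initialization terms of earlier bounds are omitted.

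| Method | Sample complexity |
|---|---|
| PILOT (Liu et al., 2024) | $\mathcal O(M+\sqrt M\kappa^3T)$ |
| SREDA (Luo et al., 2020), $M\ge\kappa^2$ | $\widetilde{\mathcal O}(M+\sqrt M\kappa^2T)$ |
| Catalyst (Zhang et al., 2021) | $\widetilde{\mathcal O}((M+M^{3/4}\sqrt\kappa)T)$ |
| Zhou (2026); Peng et al. (2026b) | $\widetilde{\mathcal O}(M+\min\{\sqrt M\kappa,M^{3/4}\sqrt\kappa\}T)$ |
| **RAPID** | $\mathcal O(\sqrt MT+M^{3/4}d^{1/4}T^{3/4}+M\sqrt T)$ |
| **Lower bound for PE** | $\widetilde\Omega(\sqrt MT)$ |

## 2 Related work

**1) TD Learning with Nonlinear Approximation:** Xu & Liang (2021) and Wang et al. (2021) analyzed nonlinear gradient TD on streaming data. Wai et al. (2019) and Liu et al. (2024) treated the finite sum studied here. Inverting feature matrices is classical in least-squares TD (Bradtke & Barto, 1996), and also appears in Gauss–Newton TD (Ke et al., 2023).

**2) Variance Reduction:** Like PILOT, we use the path-integrated estimator of Fang et al. (2018). We refresh it at random times, as in Li et al. (2021). Derivative-based control variates were used by Gower et al. (2018) and Zhang & Xiao (2022), and reused curvature matrices by Doikov et al. (2023). Our new observation is that in PE, the ill-conditioned part of each dual-gradient Jacobian has rank one and costs four first-order calls.

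**3) Lower Bounds:** Peng et al. (2026a) proved $\Omega(\sqrt MT)$ for individually smooth finite-sum minimization in high dimension. We borrow their idea of spreading a hidden direction over all components. Their theorem does not transfer directly, because PE requires $d\le M$. For a single function, gradient descent is known to be optimal already in fixed dimension (arXiv:2612.39689; see also arXiv:2612.42959). We need a finite-sum version, and prove one in polylogarithmic dimension. We also use hidden paths (Vavasis, 1993; Bubeck & Mikulincer, 2020), radial clipping (Carmon et al., 2020), and an extension in the style of Whitney (1934).

## 3 Preliminaries and problem statement

**1) Policy Evaluation:** A fixed policy generates states $s_1,\dots,s_{M+1}$ and rewards $R_1,\dots,R_M$. The discount factor is $\gamma\in[0,1)$. The model $V_\theta(s)$ is twice continuously differentiable in $\theta\in\mathbb R^d$. We write $\operatorname{avg}$ and $\operatorname{rms}$ for the mean and root mean square over $i\in[M]$. Define
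$$g_i=\nabla V_\theta(s_i),\qquad H_i=\nabla^2V_\theta(s_i),\qquad \delta_i=R_i+\gamma V_\theta(s_{i+1})-V_\theta(s_i).$$
With $D=\operatorname{avg}g_ig_i^\top$ and $b=\operatorname{avg}\delta_ig_i$, the empirical MSPBE is $J(\theta)=\frac12b^\top D^{-1}b$.

**2) Primal-Dual Formulation:** Minimizing $J$ is the problem
$$\min_{\theta\in\mathbb R^d}\max_{\omega\in\mathbb R^d}\mathcal L(\theta,\omega)=\operatorname{avg}\mathcal L_i(\theta,\omega),\qquad \mathcal L_i=\delta_i\,g_i^\top\omega-\tfrac12(g_i^\top\omega)^2.\tag{1}$$
In terms of the residual $r_i=\delta_i-g_i^\top\omega$,
$$\nabla_\theta\mathcal L_i=(g_i^\top\omega)\nabla\delta_i+r_iH_i\omega,\qquad\nabla_\omega\mathcal L_i=r_ig_i.\tag{2}$$
The maximizer $\omega^*(\theta)=D^{-1}b$ is a least-squares fit. Hence, at $\omega=\omega^*(\theta)$,
$$2J=\operatorname{avg}(g_i^\top\omega)^2=\operatorname{avg}\delta_i^2-\operatorname{avg}r_i^2,\qquad \nabla J=\nabla_\theta\mathcal L.\tag{3}$$

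**3) Sample Complexity:** We use the metric of Liu et al. (2024),
$$\mathfrak M(\theta,\omega)=\|\nabla J(\theta)\|^2+2\|\omega-\omega^*(\theta)\|^2.$$
One incremental first-order oracle (IFO) call returns $(\mathcal L_i,\nabla\mathcal L_i)$ at one point. The sample complexity is the expected number of calls used to reach $\mathbb E\,\mathfrak M\le\epsilon$. Throughout, $\Delta\ge J(\theta^{(0)})-\inf J$ and $T=L\Delta/\epsilon\ge1$.

## 4 The anchored preconditioned method (RAPID)

**1) Algorithm Description:** Write $z=(\theta,\omega)$. By (2), the Jacobian of $\nabla_\omega\mathcal L_i$ is the sum of $[\,r_iH_i,\ 0\,]$ and the rank-one matrix
$$P_i(z)=g_i\,(\nabla_zr_i)^\top\in\mathbb R^{d\times2d}.$$
RAPID stores these rank-one matrices at an *anchor*. A *refresh at $\theta$* has three steps:

1. If $J(\theta)>J(\theta^{(0)})$, replace $\theta$ by $\theta^{(0)}$.
2. Set both the iterate and the anchor to $\tilde z=(\theta,\omega^*(\theta))$.
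3. Store $\tilde D=D(\theta)$, $\tilde P_i=P_i(\tilde z)$ and $\tilde P=\operatorname{avg}\tilde P_i$, and set $(G_\theta,G_\omega)=\nabla\mathcal L(\tilde z)$.

A refresh costs $\mathcal O(M)$ calls by Lemma 1. The anchor defines the norm $\|z\|_\sim^2=L\|\theta\|^2+\omega^\top\tilde D\omega$. The constants $L$ and $B$ are those of the assumptions below.

> **Algorithm 1 (RAPID).**
>
> **Input:** $\theta^{(0)}$, $K$, and $\nu\in[1,d]$. Set $p=\sqrt{\nu/M}$, $|\mathcal N|=\lceil648\sqrt{M\nu}\rceil$ and $h=\frac B2\sqrt{\nu/d}$.
>
> Refresh at $\theta^{(0)}$ to obtain $z^{(0)}$. For $k=0,\dots,K-1$:
>
> 1. Let $\bar G_\theta$ be the projection of $G_\theta$ onto the centered ball of radius $8B\sqrt L$. Set
> $$\theta^+=\theta^{(k)}-\bar G_\theta/(128L),\qquad\omega^+=\omega^{(k)}+\tilde D^{-1}G_\omega.$$
> 2. Toss a coin with success probability $p$. On success, or if $\|z^+-\tilde z\|_\sim>h$, obtain $z^{(k+1)}$ by a refresh at $\theta^+$.
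> 3. Otherwise set $z^{(k+1)}=z^+$, draw a batch $\mathcal N$ of independent uniform indices, and update
> $$G_\theta\leftarrow G_\theta+\frac1{|\mathcal N|}\sum_{i\in\mathcal N}\big[\nabla_\theta\mathcal L_i(z^+)-\nabla_\theta\mathcal L_i(z^{(k)})\big],$$
> $$G_\omega\leftarrow G_\omega+\frac1{|\mathcal N|}\sum_{i\in\mathcal N}\big[\nabla_\omega\mathcal L_i(z^+)-\nabla_\omega\mathcal L_i(z^{(k)})-(\tilde P_i-\tilde P)(z^+-z^{(k)})\big].$$
>
> **Output:** $\hat\theta$ drawn uniformly from $\theta^{(0)},\dots,\theta^{(K-1)}$, and $\hat\omega=\omega^*(\hat\theta)$.

**2) Assumptions:** Theorem 1 of Liu et al. (2024) assumes that each $\nabla\mathcal L_i$ is Lipschitz on all of $\mathbb R^d\times\mathbb R^d$. Taken literally, this leaves only an easy case.

**Proposition 1.** *If $D\succ0$ and each $\nabla\mathcal L_i$ is globally Lipschitz, then $V_\theta(s_i)$ is affine in $\theta$ for all $i\le M$. Problem (1) can then be solved exactly with $\mathcal O(M)$ IFO calls.*

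To cover nonlinear models, we restrict smoothness to bounded $\omega$.

**Assumption 1** (Strong concavity). $D(\theta)\succeq\mu I$ for all $\theta$, where $\mu>0$.

**Assumption 2** (TD error). $\operatorname{rms}\delta_i(\theta)\le B$ whenever $J(\theta)\le J(\theta^{(0)})$, where $B>0$.

**Assumption 3** (Smoothness on a dual ball). For $i\le M$ and $\|\omega\|\le8B/\sqrt\mu$, the map $\nabla_\theta\mathcal L_i(\cdot,\omega)$ is $L$-Lipschitz. Also, $\|g_i(\theta)\|^2\le L$ for all $\theta$ and $i\le M+1$.

The radius has the natural order, since (3) gives $\|\omega^*\|\le B/\sqrt\mu$ on the sublevel set. Because $\nabla^2_\omega\mathcal L_i=-g_ig_i^\top$, PILOT's smoothness assumption restricted to this ball implies Assumption 3, apart from the bound at the last state $s_{M+1}$.

Assumptions 2 and 3 hold whenever the rewards, $V_\theta$, its gradient and its Hessian are bounded and the Hessian is Lipschitz. The rank and trace of $D$ show that $d\le\min\{M,\kappa\}$.

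**3) Convergence Performance:**

**Theorem 1.** *Under Assumptions 1–3, for every $K\ge1$ and $\nu\in[1,d]$,*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\Big[\|\nabla J(\theta^{(k)})\|^2+2L\mu\|\omega^{(k)}-\omega^*(\theta^{(k)})\|^2\Big]\le\frac{256L\Delta}K.$$
*In particular, $\mathbb E\,\mathfrak M(\hat\theta,\hat\omega)\le256L\Delta/K$. The expected number of IFO calls is*
$$\mathcal O\big(M+\sqrt{M\nu}\,K+M\sqrt{dK/\nu}\big),$$
*with a universal implied constant.*

Take $K=\lceil256T\rceil$, and let $\nu$ be the point of $[1,d]$ nearest to $\sqrt{Md/K}$. The cases $K\ge Md$, $M/d\le K\le Md$ and $K\le M/d$ give the three terms of the next bound, in that order.

**Corollary 1.** *The sample complexity of RAPID is $\mathcal O(\sqrt MT+M^{3/4}d^{1/4}T^{3/4}+M\sqrt T)$. For $T\ge Md$, it is $\mathcal O(\sqrt M\,L\Delta/\epsilon)$.*

**Remark 1 (Comparison).** Since $d\le\kappa$, Corollary 1 is $\mathcal O(\min\{\sqrt M\kappa,M^{3/4}\sqrt\kappa\}T)$ whenever $T\ge M/\kappa^2$. This covers every accuracy if $\kappa\ge\sqrt M$. We claim no improvement over the general methods when $T<M/\kappa^2$. Their lower bounds do not contradict ours, because their hard instances do not have the form (1).

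**Remark 2 (Remaining costs).** The constant $L$ can depend on $\mu$ through the dual radius. For bounded models as above, $L=\mathcal O(1+1/\mu)$. Every row of Table 1 carries the factor $L$, and what we remove is the additional power of $\kappa$. Our bounds count samples. Each refresh also takes $\mathcal O(Md^2)$ arithmetic operations and $\mathcal O(Md)$ memory.

## 5 A matching lower bound

**Theorem 2.** *Fix $\gamma\in(0,1)$. There is $C=C(\gamma)$ with the following property. Let $L,\Delta,\epsilon>0$ satisfy $T\ge C$ and $\log^CT\le M\le T$. There is a family of PE problems on one $M$-step trajectory, with common $d,\mu,B$, such that:*

1. *each problem satisfies Assumptions 1–3 and has initial gap at most $\Delta$, and $d,\kappa\le\log^CT$;*
2. *any randomized algorithm that achieves $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon$ on every problem makes at least $\sqrt MT/\log^CT$ IFO calls in expectation on one of them.*

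*This remains true if a call reveals all derivatives of $V_\theta(s_i)$ and $V_\theta(s_{i+1})$ at the queried point.*

**Corollary 2.** *If $\log^CT\le d\le M$ and $T\ge\max\{C,Md\}$, the optimal sample complexity of nonlinear PE in dimension at most $d$ is $\widetilde\Theta(\sqrt M\,L\Delta/\epsilon)$.*

## 6 Conclusion

At high accuracy, nonlinear PE has the same sample complexity as ordinary finite-sum minimization, up to logarithms. RAPID attains it with constant step-sizes and no condition-number factor. We do not know whether the two lower-order terms in Corollary 1 are necessary.

# Supplementary Material

## A Supporting lemmas

**Lemma 1.** *Four IFO calls almost surely determine $\delta_ig_i$, $g_ig_i^\top$ and $P_i$ at a given $(\theta,\omega)$.*

*Proof.* Draw a Gaussian vector $v$ and let $u=g_i^\top v$. By (1) and (2), sums and differences of the answers at $(\theta,\pm v)$ give
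$$u^2,\qquad ug_i,\qquad\delta_ig_i,\qquad uH_iv,\qquad u\nabla\delta_i+\delta_iH_iv.$$
If $u=0$, then almost surely $g_i=0$, and all three targets vanish.

Otherwise let $\varsigma=\operatorname{sign}u$. We recover $\varsigma g_i$, $\varsigma\delta_i$, $\varsigma H_iv$ and $\varsigma\nabla\delta_i$ in turn. The number $\varsigma g_i^\top(v+\omega)$ is now known and almost surely nonzero. Calls at $(\theta,\pm(v+\omega))$ therefore give $\varsigma H_i(v+\omega)$, and hence $\varsigma H_i\omega$. The unknown sign cancels in $P_i=g_i[(\nabla\delta_i-H_i\omega)^\top,-g_i^\top]$. ∎

*Proof of Proposition 1.* For fixed $\theta,\theta'$, the difference $\nabla_\omega\mathcal L_i(\theta,\omega)-\nabla_\omega\mathcal L_i(\theta',\omega)$ is affine and bounded in $\omega$. Thus $g_ig_i^\top$ is constant, and so is $g_i$ by continuity. Now $\nabla_\theta\mathcal L_i=(g_i^\top\omega)\nabla\delta_i$, and the same argument shows that $g_i\nabla\delta_i^\top$ is constant. So $D$ is constant and $b$ is affine. Lemma 1 determines both with $4M$ calls, after which $J$ is a known nonnegative quadratic. ∎

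**Lemma 2.** *Under Assumption 3, $\|H_i(\theta)\|\le\sqrt{L\mu}/(8B)$ for $i\le M$.*

*Proof.* Fix $\|\omega\|=8B/\sqrt\mu$ and let $u(\theta)=g_i^\top\omega$. The function $u^2=-\mathcal L_i(\cdot,\omega)-\mathcal L_i(\cdot,-\omega)$ is nonnegative and $2L$-smooth. Hence $\|2uH_i\omega\|^2\le4Lu^2$. This gives $\|H_i\omega\|\le\sqrt L$ on the closure of $\{u\ne0\}$. Elsewhere $u$ vanishes locally, so $H_i\omega=\nabla u=0$. ∎

Now fix an anchor, so that $J(\tilde\theta)\le J(\theta^{(0)})$. In the coordinates
$$x=\sqrt L(\theta-\tilde\theta),\qquad y=\tilde D^{1/2}\omega,$$
the anchor norm is Euclidean and the anchor is $\tilde z=(0,\tilde y)$. Write $f_i,f,\Phi,y^*$ for $\mathcal L_i,\mathcal L,J,\omega^*$ in these coordinates. Let
$$a_i(x)=\tilde D^{-1/2}g_i,\qquad\hat D(x)=\operatorname{avg}a_ia_i^\top,\qquad \hat P_i=a_i(0)\,\nabla_{(x,y)}r_i(\tilde z)^\top.$$
Thus $\hat P_i$ represents $\tilde P_i$. Let $Z=\{\|x\|\le B,\ \|y\|\le4B\}$.

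**Lemma 3.** *Under Assumptions 1–3, the following hold.*

*(a) For $\|x\|\le B$, we have $\|I-\hat D(x)\|\le\frac13$, $\|y^*(x)\|\le4B$ and $\|\nabla\Phi(x)\|\le8B$.*

*(b) On $Z$, $\operatorname{rms}\|\nabla_xf_i(x,y)-\nabla_xf_i(x',y')\|\le\|x-x'\|+4\|y-y'\|$.*

*(c) On $\{\|x\|\le B\}$, the map $y^*$ is $6$-Lipschitz and $\nabla\Phi$ is $25$-Lipschitz.*

*(d) Points $z,z'$ within distance $h$ of $\tilde z$ lie in $Z$ and satisfy*
$$\operatorname{rms}\|\nabla_yf_i(z)-\nabla_yf_i(z')-\hat P_i(z-z')\|\le\sqrt\nu\,\|z-z'\|.$$

*Proof.* Let $A_i=\partial a_i/\partial x$. Lemma 2 and Assumption 3 give
$$\|A_i\|\le\frac1{8B},\qquad\|\nabla_x\delta_i\|\le2,\qquad\nabla_xf_i(\cdot,y)\text{ is 1-Lipschitz for }\|y\|\le8B.$$
Since $\hat D(0)=I$, we have $\operatorname{rms}\|a_i(0)\|=\sqrt d$. By (3), $\|\tilde y\|\le B$ and $\operatorname{rms}r_i(\tilde z)\le B$.

(a) We have $\|a_i(x)-a_i(0)\|\le\frac18$. Hence $\operatorname{rms}(a_i^\top v)\in[\frac78,\frac98]$ for unit $v$, which gives $\|I-\hat D\|\le\frac{17}{64}$.

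Also $\operatorname{rms}\delta_i\le3B$. By (3), both $\operatorname{rms}(a_i^\top y^*)$ and $\operatorname{rms}r_i(x,y^*)$ are at most $3B$. Thus $\|y^*\|\le24B/7$, and (2) gives $\|\nabla\Phi\|\le3B\cdot2+3B\cdot\frac12$.

(b) The mixed derivative is
$$C_i:=\partial_x\nabla_yf_i=(\partial_y\nabla_xf_i)^\top=a_i(\nabla_x\delta_i-A_i^\top y)^\top+r_iA_i.$$
On $Z$, we have $\|\nabla_x\delta_i-A_i^\top y\|\le\frac52$ and $\operatorname{rms}r_i\le8B$. For unit $v$, it follows that $\operatorname{rms}\|C_i^\top v\|\le\frac98\cdot\frac52+1\le4$. Integrate in $y$ and use the Lipschitz bound in $x$.

(c) Differentiating $\nabla_yf(x,y^*(x))=0$ gives $\partial_xy^*=\hat D^{-1}\operatorname{avg}C_i$, whose norm is at most $\frac32\cdot4$. Part (b) then gives the constant $1+4\cdot6$ for $\nabla\Phi$.

(d) Membership in $Z$ follows from $h\le B/2$. The Jacobian of $\nabla_yf_i$ at $z=(x,y)$, minus $\hat P_i$, is
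$$\big[\,C_i(z)-C_i(\tilde z)+r_i(\tilde z)A_i(0),\quad a_i(0)a_i(0)^\top-a_i(x)a_i(x)^\top\big].\tag{4}$$
Since $\nabla_xf_i$ is quadratic in $y$,
$$2C_i(x,y)^\top v=\nabla_xf_i(x,y+v)-\nabla_xf_i(x,y-v).$$
Taking $\|v\|=4B$ gives the first bound below. The other two follow from the explicit formulas.
$$\|C_i(x,y)-C_i(0,y)\|\le\frac h{4B},\qquad\|C_i(0,y)-C_i(0,\tilde y)\|\le\frac{\|a_i(0)\|h}{4B},$$
$$\|a_i(x)a_i(x)^\top-a_i(0)a_i(0)^\top\|\le\frac{\|a_i(0)\|h}{4B}+\frac1{256}.$$
The root mean square of the norm of (4) is therefore at most
$$\frac18+\frac18+\frac1{256}+\frac{\sqrt d\,h}{2B}\le\sqrt\nu.$$
Integrating along the segment from $z'$ to $z$ completes the proof. ∎

## B Proof of Theorem 1

At iteration $k$, use the coordinates of the current anchor. The estimators become $u_k=G_\theta/\sqrt L$ and $v_k=\tilde D^{-1/2}G_\omega$. With $\bar u_k$ the projection of $u_k$ onto the ball of radius $8B$, the trial point is
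$$x^+=x_k-\bar u_k/128,\qquad y^+=y_k+v_k.$$
The iterate $z_k$ is within $h$ of the anchor, and $\|x^+\|\le h+B/16\le B$. So Lemma 3 applies. Define
$$\varepsilon_k=\|(u_k,v_k)-\nabla f(z_k)\|,\quad e_k=\|y_k-y^*(x_k)\|,\quad\tau_k=\|x^+-x_k\|,\quad\sigma_k=\|z^+-z_k\|.$$
Both $\varepsilon_k$ and $e_k$ vanish after a refresh, including at $k=0$. For a sequence $c$, write $[c]=(\sum_{k<K}\mathbb Ec_k^2)^{1/2}$. These norms are finite, since there are finitely many outcomes of the coins and batches.

**Step 1: Estimator error.** Without a refresh, the error changes by a conditionally centered vector. By Lemma 3(b) and (d), its second moment is at most $(17+\nu)\sigma_k^2/|\mathcal N|$. Hence
$$\mathbb E\varepsilon_{k+1}^2\le(1-p)\,\mathbb E\varepsilon_k^2+\frac{18\nu}{|\mathcal N|}\mathbb E\sigma_k^2.$$
Summing and using $p|\mathcal N|\ge648\nu$ gives $[\varepsilon]\le[\sigma]/6$.

**Step 2: Dual tracking.** We have $\nabla_yf(z_k)=-\hat D(x_k)(y_k-y^*(x_k))$. Lemma 3(a) and (c) give
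$$e_{k+1}\le\tfrac13e_k+\varepsilon_k+6\tau_k,\qquad\sigma_k\le\tau_k+\tfrac43e_k+\varepsilon_k.$$
The first inequality is trivial if a refresh occurs. By Minkowski's inequality, $[e]\le\frac32[\varepsilon]+9[\tau]$, and then $[\sigma]\le13[\tau]+3[\varepsilon]$. Together with Step 1, this yields
$$[\sigma]\le26[\tau],\qquad[\varepsilon]\le\tfrac{13}3[\tau],\qquad[e]\le\tfrac{31}2[\tau].\tag{5}$$

**Step 3: Descent.** The projection ball contains $\nabla\Phi(x_k)$, so
$$\|\bar u_k-\nabla\Phi(x_k)\|^2\le(\varepsilon_k+4e_k)^2\le17(\varepsilon_k^2+e_k^2).$$
The $25$-smoothness of $\Phi$ now gives
$$256\big(\Phi(x_k)-\Phi(x^+)\big)\ge\|\nabla\Phi(x_k)\|^2+(128^2-25\cdot128)\tau_k^2-17(\varepsilon_k^2+e_k^2).$$
A refresh never increases $J$, so $J(\theta^{(k+1)})\le\Phi(x^+)$. Sum over $k$. By (5), $17([\varepsilon]^2+[e]^2)\le4404[\tau]^2$, and therefore
$$\frac1L\sum_{k<K}\mathbb E\|\nabla J(\theta^{(k)})\|^2+8780[\tau]^2\le256\big(J(\theta^{(0)})-\inf J\big).\tag{6}$$
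The claimed rate follows from $\mu\|\omega^{(k)}-\omega^*(\theta^{(k)})\|^2\le e_k^2$ and $2[e]^2\le8780[\tau]^2$.

**Step 4: Cost.** By (3), $0\le J$ and $J(\theta^{(0)})\le B^2/2$. So (5) and (6) give $[\sigma]^2\le10B^2$.

If the distance test causes a refresh, the lengths $\sigma_k$ since the previous refresh sum to more than $h$. The expected number of such refreshes is thus at most
$$\sqrt K\,[\sigma]/h\le7\sqrt{dK/\nu}.$$
The coins cause $pK$ refreshes in expectation. Each refresh and the output step cost $\mathcal O(M)$ calls, and every other iteration costs $2|\mathcal N|$. Adding these costs proves the theorem. ∎

## C Proof of Theorem 2

We first build a low-dimensional hard finite sum. We then realize it as a derivative of a smoother function, and finally as an MSPBE. Notation introduced here is local to this section.

### C.1 A low-dimensional hard finite sum

Fix $n\ge1$. An *$(\eta,Q,p)$-gadget* on $\mathbb R^m$ consists of a fixed splitting $z=(z_a)$ into blocks, fixed radii $\rho_a\in[\eta,1/\eta]$, and random $C^\infty$ functions $\Psi_1,\dots,\Psi_n$ with mean $\Psi$. Every realization satisfies (G1)–(G3), and the distribution satisfies (G4).

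- **(G1)** $|\Psi|\le4$ and $\|\nabla\Psi\|,\|\nabla^2\Psi\|\le1$. Each $\Psi_i-\Psi$ and its first two derivatives are bounded by $\sqrt n$.
- **(G2)** $\langle\nabla_{z_a}\Psi,z_a\rangle\le0$ whenever $\|z_a\|\ge\rho_a$.
- **(G3)** $\|\nabla\Psi\|\ge\eta$ whenever $\Psi\le\frac12$ and $\|z_a\|\le2\rho_a$ for all $a$.
- **(G4)** Any randomized algorithm making $Q$ queries $(i,z)\mapsto(\Psi_i(z),\nabla\Psi_i(z))$ queries a point with $\Psi>\frac14$ with probability at most $p$.

We use three devices, whose derivative bounds do not depend on the dimension.

- The *lock* $\ell(y)$ is smooth and radial. It equals $1$ for $\|y\|\le\frac1{32}$ and $0$ for $\|y\|\ge\frac1{16}$, with negative radial derivative in between. So $\|\nabla\ell\|$ is bounded below where $\ell\in[\frac14,\frac9{10}]$.
- The *hint* is $h_u(y)=(8+\langle u,y\rangle-\frac12\|y\|^2)/36$. It lies in $[0,\frac14)$ for $\|u\|\le1$ and $\|y\|\le3$. Its gradient is $(u-y)/36$, which has norm at least $1/1152$ where $\ell(y-u)<1$.
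- *Clipping* a block of radius $\rho\ge1$ means precomposing with $v\mapsto\rho\,\vartheta(\|v\|/\rho)\,v/\|v\|$. Here $\vartheta$ is smooth and nondecreasing, is the identity on $[0,2]$, and equals $3$ on $[4,\infty)$. This map fixes the ball of radius $2\rho$, has first two derivatives $\mathcal O(1)$, and preserves (G2).

Both $\nabla h_u(y)$ and $\nabla\ell(y-u)$ are nonnegative multiples of $u-y$.

**Lemma 4.** *For a universal $\eta_0\le32^{-3/2}$ and every $q\ge1$, there is an $(\eta_0,\lceil n/2\rceil,3n2^{-q})$-gadget on $\mathbb R^q$.*

*Proof.* Draw independent $\xi_i\sim\mathcal N(0,I/(9q))$, and let $u=n^{-1/2}\sum_i\xi_i$. If any of these $n+1$ vectors has norm above $1$, replace them all by zero. By Gaussian concentration, this has probability at most $(n+1)e^{-2q}$. Set
$$\Psi_i(y)=\tfrac34\ell(y-u)+h_{\sqrt n\xi_i}(y),\qquad\text{so that}\qquad\Psi(y)=\tfrac34\ell(y-u)+h_u(y).$$
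Clip at radius $1$. Property (G2) holds because $\|u\|\le1$. If $\Psi\le\frac12$ and $\|y\|\le2$, then $\ell<1$, so $\|\nabla\Psi\|\ge1/1152$. Dilating the variable by a universal constant gives (G1)–(G3).

For (G4), $\Psi>\frac14$ requires $\ell>0$. Consider the vectors before replacement, and run the algorithm with the lock omitted. The answers agree with the true ones until the first query with $\ell>0$.

Each query in this run is chosen after seeing at most $n/2$ of the $\xi_i$. Given those, $u$ is Gaussian with covariance at least $I/(18q)$. For the clipped query point $y$, Markov's inequality gives
$$\mathbb P\big(\|u-y\|\le\tfrac1{16}\big)\le e^{q/2}\,\mathbb Ee^{-128q\|u-y\|^2}\le e^{q/2}\big(1+\tfrac{256}{18}\big)^{-q/2}\le2^{-q}.$$
A union bound over the queries and the replacement event finishes the proof. ∎

**Lemma 5.** *There is a universal $c\in(0,\frac12]$ with the following property. Suppose an $(\eta,Q,p)$-gadget on $\mathbb R^m$ exists, and let $N\in[32,\eta^{-2/3}]$ be a multiple of $8$. Then there is a gadget on $\mathbb R^{m+2q+1}$ with*
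$$\eta'=c\eta/\sqrt N,\qquad Q'=NQ/8,\qquad p'=N(p+NQ'2^{-q}).$$

*Proof.* **Construction.** Take independent copies $\Psi^0,\dots,\Psi^{N-1}$ of the gadget, all in the same variable $z$. Add a clock $t\in\mathbb R$ of radius $N+1$, and two blocks $y_0,y_1\in\mathbb R^q$ of radius $1$. Draw independent keys $u_1,\dots,u_N$ uniformly from the unit ball, and put
$$\ell_j=\ell(y_{j\bmod2}-u_j),\qquad h_j=h_{u_j}(y_{j\bmod2}),\qquad\ell_0=1,\quad h_0=0.$$
Fix the following smooth functions, each with derivatives of orders one and two bounded by universal constants:

- $\sigma_-$ falls monotonically from $1$ to $0$ on $[\frac14,\frac12]$, and is constant outside this interval.
- $\sigma_+$ and $\chi$ rise monotonically from $0$ to $1$ on $[\frac12,\frac34]$ and $[\frac14,\frac12]$ respectively, and are constant outside these intervals.
- $w\ge0$ vanishes near $0$ and $1$, equals a constant $w_0>0$ on $[\frac14,\frac34]$, and satisfies $w,|w'|\le\frac1{36}$.
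- $\Pi(t)=1+2t$ for $t\le N$, with $0\le\Pi'\le2$ everywhere and $\Pi'=0$ for $t\ge N+1$.

*Stage $j$*, for $0\le j<N$, is the range $t=j+\tau$ with $\tau\in[0,1)$. In stage $j$, define
$$A=\big(\sigma_-(\tau)+(1-\sigma_-(\tau))\ell_{j+1}\big)\big(\sigma_+(\tau)+(1-\sigma_+(\tau))\ell_j\big),$$
$$E=w(\tau)\big[\ell_j\big(4+\Psi^j+\chi(\Psi^j)h_{j+1}\big)+\ell_{j+1}h_j\big],$$
$$S=-t+\Pi(t)A+E,\qquad S_i=S+w(\tau)\ell_j(\Psi_i^j-\Psi^j).$$
For $t<0$ set $A=1$, and for $t\ge N$ set $A=\ell_N$. In these two ranges set $E=0$ and $S_i=S$. The pieces join smoothly.

We will clip $t,y_0,y_1$, so consider only $|t|\le3(N+1)$ and $\|y_0\|,\|y_1\|\le3$. On this set,
$$0\le E\le\tfrac14,\qquad|\partial_tE|\le\tfrac14,\qquad S\le t+\tfrac54,\qquad|S|\le4N.$$

**Signs.** In stage $j$, the expression $S$ is nondecreasing in each of $\ell_j,\ell_{j+1},h_j,h_{j+1},\Psi^j$. Only one key acts on each $y$-block. All contributions to that block's gradient therefore point toward the key and cannot cancel. The same holds for $t\ge N$.

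Also, $\nabla_zS$ is a nonnegative multiple of $\nabla\Psi^j$. Finally, $\partial_tS=1$ for $t\le0$ and $\partial_tS=-1$ for $t\ge N+1$. These facts prove (G2).

**Gradient bound.** We claim that, for a universal $c_1>0$, if $S\le N/2$ and $\|z_a\|\le2\rho_a$ for all $a$, then
$$\|\nabla_{(t,y)}S\|\ge c_1/N\qquad\text{or}\qquad\|\nabla_zS\|\ge c_1\eta.\tag{7}$$
We may assume $|\partial_tS|\le\frac14$. Then $0<t<N+1$ and
$$\tfrac12\le\Pi'A+\Pi\,\partial_tA\le\tfrac32.\tag{8}$$
There are four cases.

1. *$t\ge N$.* By (8), $\ell_N\ge\frac14$. From $N/2\ge S\ge-N-1+2N\ell_N$, we get $\ell_N\le\frac9{10}$. The lock then contributes a gradient bounded below.
2. *Stage $j$, with $\tau\in(\frac14,\frac12)$ and $\ell_{j+1}<1$.* Here $\partial_tA\le0$, so $\ell_j\ge A\ge\frac14$. If $\Psi^j\le\frac12$, then $\|\nabla_zS\|\ge w_0\eta/4$. Otherwise $\chi(\Psi^j)=1$, and the hint $h_{j+1}$ contributes at least $w_0/(4\cdot1152)$.
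3. *Stage $j$, with $\tau\in(\frac12,\frac34)$ and $\ell_j<1$.* Here $A$ and $\partial_tA$ are $\mathcal O(\ell_{j+1})$, so (8) gives $\ell_{j+1}=\Omega(1/N)$. The hint $h_j$ contributes $\Omega(1/N)$.
4. *All other points of a stage.* Here $\partial_tA=0$, so $A\in[\frac14,\frac34]$. Each factor of $A$ either equals $1$ or is a lock whose $\sigma_\pm$ vanishes. So one factor is a lock with value in $[\frac14,\frac9{10}]$, and the other is at least $\frac14$. That lock contributes a gradient bounded below.

This proves (7).

**Scaling.** After clipping, the first two derivatives of $S$ in $(t,y)$ are $\mathcal O(N)$, and those involving $z$ are $\mathcal O(1)$. The first two derivatives of $S_i-S$ are $\mathcal O(\sqrt n)$, and $|S_i-S|\le\sqrt n$. So for a small universal $c_2$, the functions
$$\Psi_i'(t,y,z)=N^{-1}S_i(c_2t,\ c_2y,\ c_2\sqrt Nz)$$
satisfy (G1). By (7), they satisfy (G3) with the bound
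$$c_1c_2\min\{N^{-2},\eta/\sqrt N\}=c_1c_2\,\eta/\sqrt N.$$
The new radii are $(N+1)/c_2$, $1/c_2$ and $\rho_a/(c_2\sqrt N)$. They lie in $[\eta',1/\eta']$ if $c$ is small enough.

**Hardness.** The inequality $S>N/4$ forces $t>N/4-\frac54$ and $A>0$. It therefore forces $\ell_k>0$ for some $k>N/8$.

Say that a query *opens* stage $j$ if it lies in that stage and has $\Psi^j>\frac14$. Among stages $0,\dots,N/8$, one receives at most $Q$ of the $Q'$ queries. So success implies that, for some $j\le N/8$, one of the following events occurs.

- *Stage $j$ is opened within its first $Q$ queries.* Before it is opened, $\chi(\Psi^j)$ and its gradient vanish at each query in that stage. The answer can then be computed from one query to $\Psi_i^j$ and randomness independent of that copy. By (G4), this event has probability at most $p$.
- *Stage $j$ is never opened, but some query has $\ell_k>0$ with $k>j$.* Replace $\chi(\Psi^j)$ and all $\ell_k$ with $k>j$ by zero. The modified oracle is independent of $(u_k)_{k>j}$. On this event, it agrees with the true oracle before the first such query. By volume comparison, the event has probability at most $NQ'16^{-q}$.

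A union bound over $j$ proves (G4). ∎

**Lemma 6.** *For every $\eta\in(0,\eta_0]$, there is an $(\eta,Q,\frac14)$-gadget with $m=\mathcal O(\log^2(n/\eta))$ and $Q\ge n\eta^{-2}/\log^{\mathcal O(1)}(1/\eta)$.*

*Proof.* Take $q=\lceil\log_2(12n\eta^{-6})\rceil$ and start from Lemma 4. Let $\eta_1$ be the current parameter. While
$$\min\{\eta_1^{-2/3},(c\eta_1/\eta)^2\}\ge32,$$
apply Lemma 5 with $N$ the largest multiple of $8$ not exceeding this minimum.

The parameter stays at least $\eta$. Each step either reduces it to at most $\eta_1^{4/3}$ or is the last step. So the process stops after $\mathcal O(\log\log(1/\eta))$ steps, with $\eta\le\eta_1\le6\eta/c$. Each step multiplies $Q\eta_1^2$ by $c^2/8$ and adds $2q+1$ dimensions. This gives the bounds on $Q$ and $m$.

Let $\mathcal P$ be the product of the values of $N$ used so far, so that $\mathcal P\le\eta^{-2}$. By induction, $Q\le n\mathcal P$ and $p\le3n\mathcal P^32^{-q}\le\frac14$. ∎

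Take this gadget and call its variable $x$. Let $\Upsilon$ be smooth and nondecreasing, with $\Upsilon=0$ on $[0,1]$ and $\Upsilon'=\frac12$ on $[4,\infty)$. Define
$$\phi_i(x)=\sum_a\rho_a^2\,\Upsilon(\|x_a\|^2/\rho_a^2)-\tfrac12\|x\|^2-\frac{\Psi_i(x)}{\sqrt n},\qquad F=\tfrac12\|x\|^2+\phi.$$
From here on, dropping the index $i$ denotes the mean over $i\in[n]$. We have $\|\nabla^k\phi_i\|=\mathcal O(m\eta^{k-2})$ for $k=0,1,2$.

By (G2), the gradient of the penalty $\sum_a\rho_a^2\Upsilon$ has nonnegative inner product with $-\nabla\Psi$. Outside the region in (G3), it has norm at least $2\eta$. With $\zeta=\eta/\sqrt n$, we conclude that
$$F(0)-\inf F\le8/\sqrt n,\qquad\|\nabla F(x)\|\ge\zeta\ \text{ whenever }\Psi(x)\le\tfrac12.\tag{9}$$

### C.2 Gaining one derivative

The PE loss contains $\nabla V_\theta$, so we need value functions with controlled third derivatives.

**Lemma 7.** *There are $\Gamma=(m\log(1/\zeta))^{\mathcal O(1)}$ and smooth functions $W_i(x,t)$ on $\mathbb R^{m+1}$ with the following properties.*

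1. *$\|\nabla^3W_i\|\le8\Gamma$. The function $W_i$ and its first two derivatives are bounded, uniformly over realizations.*
2. *All derivatives of $W_i$ at one point can be computed from $\Gamma$ gadget queries.*
3. *The function $\tilde F=\frac12\|x\|^2+\partial_tW$ satisfies $\tilde F(0)-\inf\tilde F\le10/\sqrt n$. Also, $\|\nabla\tilde F(x,t)\|\ge\zeta/2$ whenever $\Psi(x)\le\frac12$.*

*Proof.* **Local smoothing.** Consider the $m+1$ grids $\mathbb Z^m+\frac j{m+1}\mathbf 1$, for $0\le j\le m$. To each grid point $v$, attach a product of one-dimensional cutoffs with values in $[0,1]$. This bump equals $1$ for $\|x-v\|_\infty\le\frac12-\frac1{4(m+1)}$ and vanishes for $\|x-v\|_\infty\ge\frac12$.

At any $x$, at most one bump per grid is active. Each coordinate of $x$ is within $\frac1{4(m+1)}$ of a cell face for at most one grid, so some bump equals $1$. Normalizing gives a partition of unity $(\varphi_v)$ whose first three derivatives are $m^{\mathcal O(1)}$.

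Let $\mathcal T_a\phi_i$ be the first-order Taylor polynomial of $\phi_i$ at $a$. For $r>0$, set
$$I_r\phi_i(x)=\sum_v\varphi_v(x/r)\,\mathcal T_{rv}\phi_i(x).$$
Fix $a$, and let $v$ be active at $a/r$. At the point $a$, the affine function $\mathcal T_{rv}\phi_i-\mathcal T_a\phi_i$ has absolute value at most $m^{\mathcal O(1)}r^2$ and slope at most $m^{\mathcal O(1)}r$. The product rule gives
$$\|\nabla^k(I_r\phi_i-\mathcal T_a\phi_i)(a)\|\le m^{\mathcal O(1)}r^{2-k},\qquad0\le k\le3.\tag{10}$$

**Extension.** Let $r$ range over the powers of two from $r_-$ to $r_+\in[1/\eta,2/\eta]$. By (10), we can choose $r_-=\zeta/m^{\mathcal O(1)}$ so that
$$|I_{r_-}\phi-\phi|\le1/\sqrt n,\qquad\|\nabla(I_{r_-}\phi-\phi)\|\le\zeta/4.$$
Put $\phi_i^r=I_r\phi_i-I_{2r}\phi_i$ for $r<r_+$, and $\phi_i^{r_+}=I_{r_+}\phi_i$. These pieces sum to $I_{r_-}\phi_i$. By (10) and the bounds on $\phi_i$, each satisfies $\|\nabla^k\phi_i^r\|\le m^{\mathcal O(1)}r^{2-k}$ for $k\le3$. With $\Theta=2r_+$, define
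$$W_i(x,t)=\sum_rr\sin(t/r)\,\phi_i^r(x)-2\pi\Gamma\Theta^3\sin(t/\Theta).$$
Each term of the sum has third derivative $m^{\mathcal O(1)}$. Choose $\Gamma$ to bound both the third derivative of the sum and $m+1$ times the number of scales. This proves properties 1 and 2.

**Stationary points.** Let $U=\sum_r\cos(t/r)\phi^r(x)$. Then $\|\nabla^2U\|\le\Gamma$ and
$$\tilde F=\tfrac12\|x\|^2+U-2\pi\Gamma\Theta^2\cos(t/\Theta).$$
For $t\in\pi\Theta\mathbb Z$, we have $U=I_{r_-}\phi$ and $\partial_tU=0$. Let $\tau=\operatorname{dist}(t,\pi\Theta\mathbb Z)$. Then $|\partial_tU|\le\Gamma\tau$, while $|2\pi\Gamma\Theta\sin(t/\Theta)|\ge4\Gamma\tau$. If $\Psi(x)\le\frac12$, then (9) gives
$$\|\nabla\tilde F\|\ge\max\{3\Gamma\tau,\ \tfrac34\zeta-\Gamma\tau\}\ge\zeta/2.$$
Moreover, $\tilde F$ is $2\pi\Theta$-periodic in $t$, and $\partial_t\tilde F$ has the sign of $\sin(t/\Theta)$. Hence $\tilde F(x,t)\ge\tilde F(x,0)$, and the gap bound follows from (9). ∎

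### C.3 The policy evaluation instance

**Model and trajectory.** Let $\theta=(x,t)\in\mathbb R^{m+1}$ and $\theta^{(0)}=0$. For a small $s>0$, set
$$\hat W_i(\theta)=\tfrac2\gamma s^3\,\ell(x)\,W_i(\theta/s).$$
The states and their values are as follows.

| State | $\mathsf o$ | $\mathsf e_k$ ($k\le m$) | $\mathsf c_1$ | $\mathsf c_2$ | $\mathsf c_3$ | $\mathsf c_4$ | $\mathsf w_i$ ($i\le n$) |
|---|---|---|---|---|---|---|---|
| $V_\theta$ | $0$ | $x_k$ | $\sin t$ | $\cos t$ | $\cos t$ | $-\sin t$ | $\hat W_i$ |

The trajectory has $n$ blocks of $2m+8$ transitions each. Block $i$ consists of the excursions
$$\mathsf o\,\mathsf e_k\,\mathsf o\ \ (k\le m),\qquad\mathsf o\,\mathsf c_1\mathsf c_2\,\mathsf o,\qquad\mathsf o\,\mathsf c_3\mathsf c_4\,\mathsf o,\qquad\mathsf o\,\mathsf w_i\,\mathsf o.$$
Pad it to length $M$ with self-loops at $\mathsf o$. Leaving $\mathsf w_i$ earns reward $1$, and all other rewards are $0$. This is a sample path of a finite Markov reward process.

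Transitions out of $\mathsf o$ have zero loss. The two circular excursions contribute $\gamma\cos^2t$ and $\gamma\sin^2t$ to the last coordinate of $\sum\delta g$. With $\alpha=n/M$, we get
$$\frac b\alpha=(-x,\gamma)+\frac1n\sum_i(1-\hat W_i)\nabla\hat W_i,\qquad\frac D\alpha=\operatorname{diag}(I,2)+\frac1n\sum_i\nabla\hat W_i\nabla\hat W_i^\top.$$

**The objective.** The following estimates hold as $s\to0$, uniformly in $\theta$ and in the realization. We have $\nabla^k\hat W_i=\mathcal O(s^{3-k})$ for $k\le2$, and $\|\nabla^3\hat W_i\|\le16\Gamma/\gamma+\mathcal O(s)$. Since $\hat W_i$ vanishes for $\|x\|\ge\frac1{16}$, expanding $\frac12b^\top D^{-1}b$ gives
$$J/\alpha=\tfrac14\gamma^2+\tfrac12\|x\|^2+\langle(-x,\gamma/2),\nabla\hat W\rangle+\mathcal R,\qquad\mathcal R=\mathcal O(s^4),\quad\nabla\mathcal R=\mathcal O(s^3).$$
If $\|x\|\ge\sqrt s$ and $s$ is small, then $J(\theta)>J(0)$ and $\|\nabla J\|/\alpha\ge\sqrt s-\mathcal O(s)$. If $\|x\|\le\sqrt s$, then
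$$J/\alpha=\tfrac14\gamma^2+s^2\tilde F(\theta/s)+\mathcal O(s^{5/2}),\qquad\nabla J/\alpha=s\nabla\tilde F(\theta/s)+\mathcal O(s^{3/2}).$$
Fix a sufficiently small deterministic $s$. Lemma 7 gives
$$J(0)-\inf J\le\Delta_0:=\frac{11\alpha s^2}{\sqrt n},\qquad\|\nabla J(\theta)\|\ge\frac{\alpha s\zeta}4\ \text{ whenever }\Psi(x/s)\le\tfrac12.\tag{11}$$

**The assumptions.** Assumption 1 holds with $\mu=\alpha$. On the sublevel set we have $\|x\|\le1$, so the squared TD errors in one block sum to at most $2+8\cdot4\le36$. Assumption 2 thus holds with $B=6\sqrt\alpha$, and the dual radius is $48$.

The loss on leaving $\mathsf e_k$ is $-x_k\omega_k-\frac12\omega_k^2$. Every other nonzero loss involves only value functions with derivatives $\mathcal O(1)$ of orders zero to two, and $\mathcal O(\Gamma/\gamma)$ of order three. So Assumption 3 holds with $L_0=\mathcal O(\Gamma/\gamma)$.

**Parameters.** Choose $\lambda=\log^{C'}T$ so that $2m+8$, $\Gamma$, $L_0$ and $n/(Q\eta^2)$ are at most $\lambda$ for all $n\le T$ and $\eta\in[1/T,\eta_0]$. Set
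$$n=\lfloor M/\lambda\rfloor,\qquad\eta^2=1408\,\lambda^2\sqrt n/T.$$
For $C$ large enough, the hypothesis $\log^CT\le M\le T$ ensures that $n\ge1$ and $\eta\in[1/T,\eta_0]$. The blocks fit in the trajectory, and
$$\alpha\ge\frac1{2\lambda},\qquad d\le\lambda,\qquad\kappa\le2\lambda^2,\qquad Q\ge\frac{\sqrt n\,T}{1408\lambda^3}.$$
By (11), whenever $\Psi(x/s)\le\frac12$,
$$\frac{\|\nabla J(\theta)\|^2}{L_0\Delta_0}\ge\frac{\alpha\eta^2}{176L_0\sqrt n}\ge\frac4T.$$

Replacing $V_\theta$ by $\beta_1V_{\beta_2\theta}$ and $R_i$ by $\beta_1R_i$ turns $\mathcal L_i$ into $\beta_1^2\mathcal L_i(\beta_2\theta,\beta_2\omega)$. This multiplies $(L_0,\mu,B,\Delta_0)$ by $(\beta_1^2\beta_2^2,\beta_1^2\beta_2^2,\beta_1,\beta_1^2)$. It preserves the assumptions, $\kappa$, and the ratio above. We may therefore assume that $(L_0,\Delta_0)=(L,\Delta)$. Then $\|\nabla J\|^2\ge4\epsilon$ whenever $\Psi(x/s)\le\frac12$.

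**Counting queries.** Suppose an algorithm makes at most $(Q-1)/(4\lambda)$ calls in expectation on every instance. By Markov's inequality, it exceeds $(Q-1)/\lambda$ calls with probability at most $\frac14$.

By Lemma 7, each call can be simulated with at most $\lambda$ gadget queries, even if it reveals all derivatives. Use one more gadget query at $\hat x/s$, where $\hat\theta=(\hat x,\hat t)$ is the output. By (G4), $\Psi(\hat x/s)\le\frac14$ with probability at least $\frac12$.

Averaged over instances, this gives $\mathbb E\|\nabla J(\hat\theta)\|^2\ge2\epsilon$, so the algorithm fails on some instance. Finally, $(Q-1)/(4\lambda)\ge\sqrt MT/\log^CT$ for $C$ large enough. ∎
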